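\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\R{\mathbb R}
\def\one{\mathbf 1}

\title{Transforming one element of a many-outcome scoring rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Call a bounded function of the forecast a score if it is the first element of a proper scoring rule. With three or more outcomes, a real function turns the score of every bounded proper rule into a score if and only if it is non-decreasing and a difference of convex functions. One three-outcome rule, up to scale and offset, witnesses the necessity. The functions preserving all scores are also determined, in one variable without regularity assumptions and in several variables assuming continuous differentiability.
\end{abstract}
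\sloppy

\maketitle
Let $\Delta$ be the simplex of probability vectors on $n$ outcomes, with vertices $e_1,\dots,e_n$. A map $S=(S_1,\dots,S_n)$ from $\Delta$ to $[-\infty,\infty)^n$, finite on the relative interior, is a proper scoring rule if
$$
	p\cdot S(p)\ge p\cdot S(q)
$$
for all $p,q\in\Delta$, where $0\cdot(-\infty)=0$. It is strictly proper if equality forces $p=q$~\cite{GR}. By a \emph{score} we will mean a bounded function $T:\Delta\to\R$ that equals $S_1$ for some proper $S$, called a \emph{completion} of $T$. The other elements of a completion may be unbounded. A score is \emph{tame} if it has a bounded completion.

For $n=2$, Schervish~\cite{Schervish} represented proper rules by integrals of threshold rules. Pruss~\cite{Pruss} gave an integral formula that completes any non-decreasing function of $p_1$, proving it by completing the indicator functions of the level sets. So with two outcomes, whether a bounded function is a score depends only on how it ranks forecasts, and $\Phi(T_1,\dots,T_k)$ is a score whenever the $T_i$ are scores and $\Phi:\R^k\to\R$ is non-decreasing in each variable.

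The related work on more outcomes concerns whole rules. Vernet, Williamson and Reid~\cite{VWR} showed that the simple integral representation of binary rules does not extend. Williamson and Cranko~\cite{WC} combine proper rules through operations on their associated convex sets. Shahroudi, Komisarenko and Kull~\cite{SKK} apply one continuous function to all the elements of a rule at once, and find that only affine functions preserve propriety in general.

Here we transform one element, allow the others to be chosen afresh, and determine how much of the freedom in Pruss's theorem survives for $n\ge3$. The question has the same form as the classical one of which functions operate on Fourier transforms~\cite{HKKR}. Say that a function on an open interval is \emph{DC} if it is a difference of two convex functions, or equivalently if it is continuous and its distributional second derivative is locally a finite signed measure.

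\begin{thm}\label{thm:one}
Let $n\ge3$ and let $u:\R\to\R$ be any function.
\begin{enumerate}
\item[(a)] $u(T)$ is a score for every tame score $T$ if and only if $u$ is non-decreasing and DC. In that case these scores $u(T)$ are tame.
\item[(b)] $u(T)$ is a score for every score $T$ if and only if $u$ is non-decreasing and DC, and for every real $c$ there is an $\eta>0$ such that $u$ is concave on $[c-\eta,c]$.
\end{enumerate}
\end{thm}

The need for the DC condition is shown by a single example, a perturbation of the spherical rule $p/\|p\|_2$.

\begin{thm}\label{thm:example}
For $n=3$ there is a continuous strictly proper scoring rule $S:\Delta\to\R^3$ whose first element $T$ has range $[0,1]$, is continuously differentiable in the interior of $\Delta$, and has the following property. If $u:[0,1]\to\R$ is any function such that $u(T)$ is a score, then $u$ is non-decreasing and is DC on $(0,1)$.
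\end{thm}

We can take $u$ to be a step function, or a function with a continuous derivative of unbounded variation on $[1/4,1/2]$. Thus:

\begin{cor}
For this $T$, none of the indicator functions $1_{\{T>c\}}$ with $0<c<1$ is a score. Moreover, there is a continuously differentiable $u$ with $1\le u'\le2$ such that $u(T)$ is not a score, although it ranks forecasts exactly as $T$ does.
\end{cor}

For functions of several scores, order $\R^k$ coordinatewise and let $\one=(1,\dots,1)$. Say that $\Phi$ is \emph{equivariant} if $\Phi(t+c\one)=\Phi(t)+c$ for all $t\in\R^k$ and $c\in\R$. Averages, maxima and medians are examples.

\begin{thm}\label{thm:several}
Let $n\ge3$ and $\Phi:\R^k\to\R$.
\begin{enumerate}
\item[(a)] Suppose $\Phi$ is continuously differentiable. Then $\Phi(T_1,\dots,T_k)$ is a score for all scores $T_i$ if and only if each partial derivative of $\Phi$ is non-negative and is non-increasing in every variable.
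\item[(b)] Suppose $\Phi$ is equivariant. Then $\Phi(T_1,\dots,T_k)$ is a score for all tame scores $T_i$ if and only if $\Phi$ is non-decreasing and differentiable with a locally Lipschitz gradient. In that case these scores $\Phi(T_1,\dots,T_k)$ are tame.
\end{enumerate}
\end{thm}

\begin{cor}
Let $n\ge3$. If $T_1$ and $T_2$ are tame scores, so are $e^{T_1}$, $\max(T_1,0)$ and $\log(e^{T_1}+e^{T_2})$, but $\max(T_1,T_2)$ and $\min(T_1,T_2)$ need not be scores at all. If $T$ is a score, so is $-e^{-T}$, but $e^T$ need not be.
\end{cor}

An equivariant function preserving all scores is continuously differentiable by Theorem~\ref{thm:several}(b). Its partial derivatives are non-increasing by part (a) and invariant under translation by multiples of $\one$, so they are constant. Thus:

\begin{cor}
For $n\ge3$, an equivariant function turns all $k$-tuples of scores into scores if and only if it is a weighted average plus a constant.
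\end{cor}

We do not classify the functions of several variables outside the two settings of Theorem~\ref{thm:several}, though Lemma~\ref{lem:complete} gives sufficient conditions.

A \emph{box} is a product of non-degenerate compact intervals. Call a function $\Psi$ on a box \emph{admissible} if it is Lipschitz and non-decreasing, and for every vector $h\ge0$ the increment $\Psi(t+h)-\Psi(t)$ is non-increasing in $t$ where defined. In one variable the last condition amounts to concavity.

We will use Lorentz's rearrangement inequality~\cite{Lorentz}. It says that if $\Psi$ is smooth on a box $B$ with $\partial_i\partial_j\Psi\le0$ for $i\ne j$, if $f:[0,R]\to B$ is measurable, and if $Q_i$ is the non-decreasing rearrangement of $f_i$, then
\begin{equation}\label{eq:Lorentz}
	\int_0^R\Psi(f(s))\,ds\ge\int_0^R\Psi(Q(s))\,ds.
\end{equation}
The following lemma combines this with a version of the majorization inequality of Fan and Lorentz~\cite{FL}.

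\begin{lem}\label{lem:convex}
Let $\Psi$ be admissible on a box $B\subseteq\R^m$, with Lipschitz constant $L$ in each variable. Let $Z$ be a convex set and let $g_1,\dots,g_m$ be real convex functions on $[0,R]\times Z$ such that
$$
	g_i(s,\zeta)=g_i(0,\zeta)+\int_0^s\tau_i(r,\zeta)\,dr,
$$
where $\tau(\cdot,\zeta):[0,R]\to B$ is non-decreasing. Then
$$
	\zeta\mapsto\int_0^R\Psi(\tau(s,\zeta))\,ds+L\sum_i g_i(0,\zeta)
$$
is convex on $Z$.
\end{lem}

\begin{proof}
Composing $\Psi$ with a slight contraction towards the center of $B$ and then mollifying preserves the hypotheses and approximates $\Psi$ uniformly. So assume that $\Psi$ is smooth, with $0\le\partial_i\Psi\le L$ and $\partial_i\partial_j\Psi\le0$ for all $i,j$.

Fix $\zeta=(1-\lambda)\zeta_0+\lambda\zeta_1$ with $0<\lambda<1$, and put
$$
	d_i=(1-\lambda)g_i(0,\zeta_0)+\lambda g_i(0,\zeta_1)-g_i(0,\zeta)\ge0.
$$
Compress $\tau(\cdot,\zeta_0)$ and $\tau(\cdot,\zeta_1)$ linearly to intervals of lengths $(1-\lambda)R$ and $\lambda R$, and concatenate them to get $f:[0,R]\to B$. Let $Q$ be as in \eqref{eq:Lorentz}. By that inequality, it is enough to show that
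\begin{equation}\label{eq:goal}
	\int_0^R\bigl(\Psi(Q(s))-\Psi(\tau(s,\zeta))\bigr)\,ds\ge-L\sum_i d_i.
\end{equation}

Both pieces of $f_i$ are non-decreasing. So a set of measure $s$ on which $f_i$ takes its smallest values can be chosen to consist of an initial segment of each piece. Hence there are $s_0,s_1\in[0,R]$ with $s=(1-\lambda)s_0+\lambda s_1$ and
$$
\begin{aligned}
	\int_0^s Q_i(r)\,dr&=(1-\lambda)\bigl(g_i(s_0,\zeta_0)-g_i(0,\zeta_0)\bigr)
		+\lambda\bigl(g_i(s_1,\zeta_1)-g_i(0,\zeta_1)\bigr)\\
	&\ge g_i(s,\zeta)-g_i(0,\zeta)-d_i.
\end{aligned}
$$
Thus the integral of $Q_i-\tau_i(\cdot,\zeta)$ over any initial segment of $[0,R]$ is at least $-d_i$. The integrand in \eqref{eq:goal} equals $\sum_i w_i(s)(Q_i(s)-\tau_i(s,\zeta))$, where
$$
	w_i(s)=\int_0^1\partial_i\Psi\bigl((1-r)\tau(s,\zeta)+rQ(s)\bigr)\,dr
$$
is non-increasing with values in $[0,L]$. Since $w_i=\int_0^L1_{\{w_i>c\}}\,dc$ and each $\{w_i>c\}$ is an initial segment, \eqref{eq:goal} follows by Fubini's theorem.
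\end{proof}

\begin{lem}\label{lem:complete}
Let $T=(T_1,\dots,T_k)$ be a tuple of scores, and let $\Phi$ be non-decreasing on a box $B$ containing $T(\Delta)$.
\begin{enumerate}
\item[(i)] If the $T_i$ are tame and $\Phi$ is a difference of admissible functions, then $\Phi(T)$ is a tame score.
\item[(ii)] If $\Phi$ is admissible, then $\Phi(T)$ is a score.
\item[(iii)] If $k=1$ and $\Phi$ is the restriction of a function $u$ satisfying the conditions in Theorem~\ref{thm:one}(b), then $\Phi(T)$ is a score.
\end{enumerate}
\end{lem}

\begin{proof}
Choose completions $S^i$ of the $T_i$, bounded in case (i). Write points of $\R^n$ as $(x,z)$ with $z=(z_2,\dots,z_n)$, and let $\sigma(z)=z_2+\dots+z_n$. Let $Y=\R^{n-1}$ in case (i) and $Y=[0,\infty)^{n-1}$ otherwise. On $\R\times Y$ define
\begin{equation}\label{eq:G}
	G_i(x,z)=\sup_{q\in\Delta}\,(x,z)\cdot S^i(q).
\end{equation}
This is finite. That is clear in case (i), and otherwise it holds because $T_i$ is bounded, $S^i_j\le S^i_j(e_j)$, and $S^i$ is finite at interior points. Also $G_i$ is convex and positively homogeneous.

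Let $\tau_i$ be the right derivative of $G_i$ in $x$. Then $\tau$ takes values in $B$, is non-decreasing in $x$, is homogeneous of degree zero, and is at most $b:=T(e_1)$. If $p=(x,z)\in\Delta$, the supremum in \eqref{eq:G} is attained at $q=p$. So $T_i(p)$ is a subgradient of $G_i(\cdot,z)$ at $x$, and
\begin{equation}\label{eq:between}
	\tau(s,z)\le T(p)\le\tau(s',z)\qquad\text{for }s<x<s'.
\end{equation}

Suppose for now that $\Phi=\Phi_0-\Phi_1$ with $\Phi_0$ and $\Phi_1$ admissible. Subtracting a constant from both, assume $\Phi_1(b)=0$. With $C=\max_B|\Phi|$, define on $[0,1]\times B$
$$
	\Psi(t_0,t)=(1-t_0)\Phi_0(t)+t_0\Phi_1(t)+Ct_0.
$$
Its derivative in $t_0$ is $C-\Phi(t)$, which is non-negative and non-increasing. Its increments in $t$ are non-negative and non-increasing in $t$, and they are non-increasing in $t_0$ because $\Phi$ is non-decreasing. So $\Psi$ is admissible. Let $L$ be a Lipschitz constant for it.

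Apply Lemma~\ref{lem:convex} on $Z=\{(x,z)\in\R\times Y:0\le x+\sigma(z)\le R\}$ with
$$
	g_0(s,x,z)=\max(s-x-\sigma(z),0),\qquad g_i(s,x,z)=G_i(s-\sigma(z),z).
$$
After discarding the affine term $C(R-x-\sigma(z))$, we find that
$$
	\int_{-\sigma(z)}^x\Phi_0(\tau(s,z))\,ds+\int_x^{R-\sigma(z)}\Phi_1(\tau(s,z))\,ds+L\sum_{i=1}^kG_i(-\sigma(z),z)
$$
is convex on $Z$. Since $\Phi_1(\tau)\le0$, this has a limit $\Gamma(x,z)\in[-\infty,\infty)$ as $R\to\infty$, at every point of the cone
$$
	D=\{(x,z)\in\R\times Y:x+\sigma(z)>0\}.
$$
The function $\Gamma$ is positively homogeneous, and it is convex on any convex set where it is finite. Where it is finite, we also have
$$
	\Gamma(x',z)-\Gamma(x,z)=\int_x^{x'}\Phi(\tau(s,z))\,ds.
$$
By \eqref{eq:between}, $\Phi(T(p))$ is then a subgradient of $\Gamma$ in the variable $x$ at $p\in\Delta$.

Now let $V$ be a coordinate subspace containing $e_1$ such that $\Gamma$ is finite on $D\cap V$, and let $p\in\Delta$ be interior to $D\cap V$ relative to $V$. The Hahn--Banach theorem, applied to the directional derivative of $\Gamma$ at $p$, gives a subgradient $S(p)\in V$ of $\Gamma|_{D\cap V}$ whose first coordinate is $\Phi(T(p))$. By homogeneity,
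\begin{equation}\label{eq:support}
	q\cdot S(p)\le\Gamma(q)\quad\text{for }q\in D\cap V,\qquad p\cdot S(p)=\Gamma(p).
\end{equation}

In case (i), taking $q=e_1$ in \eqref{eq:G} shows that $G_i(s,z)-sb_i$ is bounded below for fixed $z$. Hence $\int_x^\infty(b_i-\tau_i(s,z))\,ds<\infty$. As $\Phi_1$ is Lipschitz and vanishes at $b$, the function $\Gamma$ is finite on the open half-space $D$. With $V=\R^n$, \eqref{eq:support} shows that $S$ is proper. It is bounded because $\Gamma$ is Lipschitz near the compact set $\Delta$.

In case (ii), take $\Phi_1=0$, so that $\Gamma$ is again finite. For $p\in\Delta$ let $J(p)=\{j\ge2:p_j>0\}$, and let $V$ be spanned by $e_1$ and the $e_j$ with $j\in J(p)$. Choose $S(p)$ as above, and replace its coordinates outside $\{1\}\cup J(p)$ by $-\infty$. Then $q\cdot S(p)=-\infty$ for $q\in\Delta-V$, so $S$ is proper by \eqref{eq:support}.

In case (iii), the faces of $\Delta$ need more care. For $J\subseteq\{2,\dots,n\}$ let
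$$
	b_J=\sup\{T(q):S^1_j(q)>-\infty\text{ for all }j\in J\}.
$$
By \eqref{eq:G}, if $z$ has support $J$ then $\tau(x,z)$ increases to $b_J$ as $x\to\infty$. The numbers $b_J$, together with $\inf T$, form a finite set with largest member $b_\varnothing=\sup T$. Up to a constant, $u(T)$ is the sum of the functions $v(T)$, where
$$
	v(t)=u(\min(\max(t,c),c'))-u(c)
$$
and $c<c'$ run over consecutive members of this set. Constants and sums of scores are scores, so it is enough to treat one such $v$.

By hypothesis $v''$ is a finite signed measure whose positive part $\mu$ is supported in $[c,c'-\eta]$ for some $\eta>0$. Let
$$
	\Phi_1(t)=\int\min(t-r,0)\,d\mu(r),\qquad\Phi_0=v+\Phi_1.
$$
These are admissible, and $\Phi_1$ vanishes on $[c'-\eta,\infty)$. Form $\Gamma$ with $v$ in place of $\Phi$. Call $J$ good if $b_J\ge c'$ and bad otherwise, in which case $b_J\le c$. Subsets of good sets are good, and $\Gamma(x,z)$ is finite when $z$ has good support, since $\Phi_1(\tau(s,z))$ then vanishes for large $s$.

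If $J(p)$ is good, define $S(p)$ as in case (ii). Choose one point $p^J$ with $J(p^J)=J$ for each good $J$, and choose $M$ with $S_j(p^J)\ge-M$ for all good $J$ and $j\in J$. If $J(p)$ is bad, then $v(T(p))=0$ by \eqref{eq:between}, and we let $S(p)=(0,-M,\dots,-M)$.

It remains to check that $q\cdot S(q)\ge q\cdot S(p)$. If $J(p)$ and $J(q)$ are both good, this holds as in case (ii), and if both are bad, it is an equality. If only $J(p)$ is good, then $J(q)\not\subseteq J(p)$ and the right side is $-\infty$. If only $J(q)$ is good, then since $v\ge0$,
$$
	q\cdot S(q)\ge q\cdot S(p^{J(q)})\ge-M(1-q_1)=q\cdot S(p).
$$
So $S$ is a completion of $v(T)$.
\end{proof}

All the counterexamples can be built with three outcomes. Indeed, let $\pi(p)=(p_1,p_2,p_3+\dots+p_n)$. If $U$ is a three-outcome score, then $U\circ\pi$ is a score, tame if $U$ is: compose a completion with $\pi$ and repeat its third element. Conversely, if $U\circ\pi$ is a score, then so is $U$: restrict a completion to $p_3=\dots=p_n$ and average its last $n-2$ elements.

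For $n=3$, give $\Delta-\{e_1\}$ the coordinates $(x,y)\in[0,\infty)\times[0,1]$, where
$$
	p=\frac{(x,y,1-y)}{1+x}.
$$
A vector $s\in\R^3$ corresponds to the affine function $(1+x)\,p\cdot s=s_1x+s_2y+s_3(1-y)$. So any choice of supporting affine functions of a convex function of $(x,y)$ satisfies the propriety inequalities on $\Delta-\{e_1\}$. In the other direction, \eqref{eq:G} and \eqref{eq:between} show that a score $U$ is non-decreasing in $x$, and that there is a finite convex function $g$ with
\begin{equation}\label{eq:test}
	\int_{x_0}^{x_1}U(x,y)\,dx=g(x_1,y)-g(x_0,y)
\end{equation}
for $0\le x_0<x_1$ and $0\le y\le1$. In particular, the left side is a DC function of $y$ on $(0,1)$.

\begin{lem}\label{lem:chain}
Let $n\ge3$ and $\Phi:\R^k\to\R$. Suppose that $a_m,b_m,h_m$ are bounded sequences in $\R^k$ with $h_m\ge0$, $a_m+h_m\le b_m$, $b_m+h_m\le a_{m+1}$ and
$$
	\gamma_m:=\bigl(\Phi(b_m+h_m)-\Phi(b_m)\bigr)-\bigl(\Phi(a_m+h_m)-\Phi(a_m)\bigr)>0
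$$
for all $m\ge1$. Then $\Phi(T)$ fails to be a score for some tuple $T$ of scores.
\end{lem}

\begin{proof}
We may take $n=3$. Let $\ell(y)=1+|2y-1|$. For $R>0$ the functions
$$
	A_R=1_{\{x>3R-R\ell(y)\}}+1_{\{x>3R+R\ell(y)\}},\qquad P_R=1_{\{x>3R\}}
$$
are the left $x$-derivatives of $\max(0,x-3R+R\ell(y),2x-6R)$ and $\max(0,x-3R)$. Each of these is a maximum of finitely many affine functions. At each point choose a maximizing one with least slope in $x$. This gives finite completions of $A_R$ and $P_R$ on $\Delta-\{e_1\}$ that vanish for $x<R$.

Choose $R_m\ge1/\gamma_m$ with $R_{m+1}>6R_m$, and let
$$
	T=a_1+\sum_m\bigl(h_mA_{R_m}+(b_m-a_m-h_m)P_{R_m}+(a_{m+1}-b_m-h_m)P_{2R_m}\bigr).
$$
The sum is locally finite with non-negative coefficients, so each $T_i$ is completed on $\Delta-\{e_1\}$ by the corresponding sum of completions. At $e_1$ let $T=\lim a_m$ and let the other two elements of each completion be $-\infty$. Then the $T_i$ are scores.

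As $x$ increases, $T$ passes from $a_m$ through $a_m+h_m$, $b_m$ and $b_m+h_m$ to $a_{m+1}$. The jumps occur at $3R_m-R_m\ell(y)$, $3R_m$, $3R_m+R_m\ell(y)$ and $6R_m$. Hence
$$
	\int_0^{6R_M}\Phi(T(x,y))\,dx=C_M-\ell(y)\sum_{m\le M}R_m\gamma_m,
$$
with $C_M$ independent of $y$. If $\Phi(T)$ were a score, then by \eqref{eq:test} the function $g(0,y)-\ell(y)\sum_{m\le M}R_m\gamma_m$ would be convex for every $M$, with $g$ fixed. The sum is at least $M$, so for large $M$ convexity fails at $y=0,1/2,1$.
\end{proof}

The next proof rests on two features of biased coins. Their distribution functions depend smoothly on the bias, a fact familiar from the work of Hata and Yamaguti~\cite{HY}. Yet the bias can be read off from the frequency of heads, which we exploit through Bernstein polynomials, as in the classical solution of Hausdorff's moment problem~\cite{Bernstein}.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
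For $t\in[0,1]$ write $\theta=(1+t)/3$. Let $\mu_t$ be the distribution of a number in $[0,1]$ whose binary digits are independent and equal to $1$ with probability $\theta$. Let $\Lambda(t,y)=\mu_t([0,y])$, which is continuous and increasing in $y$.

For $y<1$, the interval $[0,y)$ is a disjoint union of dyadic intervals, at most one of each length $2^{-j}$. The measure of such an interval is a product of $j$ factors equal to $\theta$ or $1-\theta$, so its $r$th derivative in $t$ is at most $j^r(2/3)^j$ in absolute value. Thus $\Lambda$ is smooth in $t$, and each of its $t$-derivatives is bounded on $[0,1]^2$. These derivatives are continuous in $y$, being uniform limits of difference quotients, and so they are jointly continuous.

Put
$$
	W(t,y)=t^2(1-t)\int_0^y\Lambda(t,s)\,ds,\qquad\rho(y)=\sqrt{y^2+(1-y)^2},
$$
choose $\varepsilon>0$ with $\varepsilon\sup|W_{tt}|<1/\sqrt2$, and let
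$$
	H(t,y)=\sqrt{1-t^2}\,\rho(y)+\varepsilon W(t,y).
$$
For $t<1$ we have $H_{tt}<0$, and $H$ is strictly convex in $y$. The function $X=-H_t$ is continuously differentiable on $[0,1)\times[0,1]$, with $X_t>0$, $X(0,y)=0$ and $X(t,y)\to\infty$ as $t\to1$. Define $T(x,y)$ by $X(T(x,y),y)=x$, and let
$$
	S=\bigl(T,\;H+(1-y)H_y,\;H-yH_y\bigr),
$$
with $H$ and $H_y$ evaluated at $(T(x,y),y)$. Let $S(e_1)=(1,0,0)$. Then $T$ has range $[0,1]$, and it is continuously differentiable in the interior by the implicit function theorem. As $x\to\infty$ we have $T\to1$ and $H,H_y\to0$ uniformly in $y$, so $S$ is continuous on all of $\Delta$.

To check strict propriety, let $p\ne e_1$ have coordinates $(x,y)$ and let $t=T(p)$. Let $q$ have second coordinate $y'$, arbitrary if $q=e_1$, and let $t'=T(q)$. Then
$$
\begin{aligned}
	(1+x)\,p\cdot S(q)&=xt'+H(t',y')+(y-y')H_y(t',y')\\
	&\le xt'+H(t',y)\\
	&\le xt+H(t,y)=(1+x)\,p\cdot S(p).
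\end{aligned}
$$
The second inequality is strict unless $t'=t$. In that case the first is strict unless $y'=y$, and then $q=p$. For $p=e_1$, we only need that $T(q)<1$ when $q\ne e_1$.

Now suppose $u(T)$ is a score. It is non-decreasing in $x$ and largest at $e_1$, so $u$ is non-decreasing. Fix $0<a<b<1$ and let
$$
	v(t)=\min(\max(u(t),u(a)),u(b)).
$$
This agrees with $u$ on $[a,b]$ and is constant on either side. Non-decreasing continuous piecewise linear functions with finitely many pieces are covered by Lemma~\ref{lem:complete}(iii), so $v(T)$ is a score. Let $\nu$ be the distributional derivative of $v$, a finite measure supported in $[a,b]$. We have $v(t)=v(0)+\nu([0,t])$ outside a countable set, and $T(\cdot,y)$ is strictly increasing. So for $R>\max_yX(b,y)$, Fubini's theorem gives
$$
	\int_0^Rv(T(x,y))\,dx=Rv(0)+\int\bigl(R-X(t,y)\bigr)\,d\nu(t).
$$
By \eqref{eq:test} this is DC in $y$. The first term of $H$ contributes only a constant multiple of $\rho(y)$, so $V(y)=\int W_t(t,y)\,d\nu(t)$ is DC on $(0,1)$. Therefore
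$$
	V'(y)=\int\frac{\partial}{\partial t}\bigl(t^2(1-t)\Lambda(t,y)\bigr)\,d\nu(t)
$$
has finite variation $K$ on $[1/4,1/2]$.

Divide $[1/4,1/2]$ into $2^m$ equal intervals. Each corresponds to the digits $01$ followed by $m$ further digits. If $j$ of the further digits are ones, its $\mu_t$-measure is $\theta(1-\theta)\theta^j(1-\theta)^{m-j}$. Given $\phi\in C^1[0,1]$, multiply the increment of $V'$ over that interval by $\phi(j/m)$, and sum over all the intervals. With $\omega(t)=t^2(1-t)\theta(1-\theta)$, we get
$$
	\left|\int\frac{d}{dt}\bigl(\omega(t)\phi_m(\theta)\bigr)\,d\nu(t)\right|\le K\|\phi\|_\infty,
$$
where
$$
	\phi_m(\theta)=\sum_{j=0}^m\phi(j/m)\binom mj\theta^j(1-\theta)^{m-j}.
$$
These are the Bernstein polynomials of $\phi$, and $\phi_m\to\phi$ and $\phi_m'\to\phi'$ uniformly for $\phi\in C^1[0,1]$~\cite{Bernstein}. So the bound holds with $\phi$ in place of $\phi_m$.

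Fix $0<a'<a$ and $b<b'<1$. Any smooth $\psi$ with compact support in $(a',b')$ can be written as $\psi(t)=\omega(t)\phi(\theta)$, with $\phi$ extended by zero. Since $\omega$ is bounded away from zero on $[a',b']$, there is a $K'$ independent of $\psi$ such that
$$
	\left|\int\psi'\,d\nu\right|\le K'\|\psi\|_\infty.
$$
By the Riesz representation theorem, $v''$ is a finite signed measure on $(a',b')$. So $v$ agrees there with a DC function almost everywhere, and hence everywhere, because $v$ is monotone and DC functions are continuous. Thus $u$ is DC on $(a,b)$. As $a$ and $b$ were arbitrary, $u$ is DC on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
A DC function on $\R$ is a difference of two concave functions. On a compact interval these are Lipschitz, and adding the same linear function to both makes them admissible. So sufficiency and tameness in (a) follow from Lemma~\ref{lem:complete}(i). Sufficiency in (b) is Lemma~\ref{lem:complete}(iii).

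For necessity we may take $n=3$. If $T$ is as in Theorem~\ref{thm:example}, then $\lambda T+c$ is tame for all $\lambda>0$ and real $c$. So in both (a) and (b), $u$ must be non-decreasing and DC on every bounded open interval, and hence on $\R$.

Suppose finally that, for some $c$, the function $u$ is not concave on any $[c-\eta,c]$. Since $u$ is continuous, every $(c-\eta,c)$ contains points $a<a+h<a+2h$ with $u(a)+u(a+2h)>2u(a+h)$. Choose such triples successively, each to the right of the last, and let $b_m=a_m+h_m$. Lemma~\ref{lem:chain} then gives a score whose image under $u$ is not a score.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
The condition in (a) makes $\Phi$ admissible on every box, so Lemma~\ref{lem:complete}(ii) applies. Under the condition in (b), fix a box and let
$$
	\Phi_1(t)=C'(t_1+\dots+t_k)-C(t_1+\dots+t_k)^2.
$$
For large $C$, the partial derivatives of $\Phi_1$ and $\Phi+\Phi_1$ are non-increasing on the box, and for large $C'$ they are then non-negative. So Lemma~\ref{lem:complete}(i) applies.

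For necessity take $n=3$. If $a\le b$, then $a+(b-a)1_{\{x>1\}}$, with the value $b$ at $e_1$, is a tuple of tame scores. Since scores are non-decreasing in $x$, the function $\Phi$ must be non-decreasing in both (a) and (b).

In (a), suppose that $\partial_i\Phi(a)<\partial_i\Phi(b)$ for some $a\le b$. By continuity we may assume that every coordinate of $b-a$ is positive. Take a strictly increasing sequence of levels between these two values, and let $c_m$ be the first point of the segment from $a$ to $b$ where $\partial_i\Phi$ reaches the $m$th level. The $c_m$ increase strictly in every coordinate. Let $a_m=c_{2m-1}$ and $b_m=c_{2m}$, and let $h_m$ be a sufficiently small positive multiple of the $i$th unit vector. Then Lemma~\ref{lem:chain} applies, and (a) is proved.

In (b), $\Phi$ is Lipschitz because it is non-decreasing and equivariant. Fix a smooth $1$-periodic function $\beta$ that vanishes near the integers and has $\beta(1/2)=1$. For $a,h\in\R^k$ let
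$$
	E(a,h)=\int_0^1\Phi(a+\beta'(s)h)\,ds-\Phi(a).
$$
It is enough to show that for each $a_*\in\R^k$ there is a $C$ with
\begin{equation}\label{eq:E}
	|E(a,h)|\le C|h|^2
\end{equation}
for all $(a,h)$ near $(a_*,0)$. For then the mollifications of $\Phi$ satisfy the same bound on a smaller neighborhood. As $\int_0^1\beta'=0$, Taylor's theorem bounds their Hessians by $2C/\int_0^1(\beta')^2$, and so $\Phi$ has a Lipschitz gradient near $a_*$.

If \eqref{eq:E} fails, then for each $m\ge3$ we can choose $a_m$ and $h_m$ with
$$
	|a_m-a_*|\le8^{-m},\qquad0<|h_m|\le8^{-m},\qquad|E(a_m,h_m)|>16^m|h_m|^2.
$$
Let $N_m$ be the power of two with $2^{-m-1}<N_m|h_m|\le2^{-m}$, so that $N_m\ge2^{m+2}$. Let $I_m=[1/2+2^{-m},1/2+2^{1-m}]$ and let $J_m$ be its middle half. The endpoints of $J_m$ are multiples of $1/N_m$. Let $\chi_m$ be a smooth function supported in $I_m$, equal to $1$ on $J_m$, with $C^2$ norm $O(4^m)$. Let $\kappa$ be smooth with compact support in $(0,\infty)$ and $\kappa(x)=x$ on $[1,2]$. Define the $\R^k$-valued function
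$$
	f=\sum_{m\ge3}\left(\kappa(x)\chi_m(y)(a_m-a_*)+1_{[1,2]\times J_m}\frac{\beta(N_mx)\beta(N_my)}{N_m}\,h_m\right).
$$
The $m$th term is smooth with $C^2$ norm $O(2^{-m})$. So $f$ is twice continuously differentiable, with compact support in $(0,\infty)\times(0,1)$.

The tangent planes of $g_*(x,y)=\sqrt{x^2+y^2+(1-y)^2}$ give the spherical rule, and the Hessian of $g_*$ is positive definite. So for large $K$ each $Kg_*+f_i$ is convex. Its tangent planes give a rule that agrees with $K$ times the spherical rule near the boundary of $\Delta$, and so extends continuously to a bounded proper rule. Thus
$$
	T=a_*+K(\partial_xg_*)\one+\partial_xf
$$
is a tuple of tame scores, and by assumption $\Phi(T)$ is a score. By equivariance and \eqref{eq:test}, the function
$$
	V(y)=\int_1^2\Phi(a_*+\partial_xf(x,y))\,dx
$$
is DC on $(0,1)$. But for $y\in J_m$,
$$
	V(y)=\Phi(a_m)+E(a_m,\beta(N_my)h_m).
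$$
On the grid of multiples of $1/(2N_m)$ in $J_m$, this alternates between $\Phi(a_m)$ and $\Phi(a_m)+E(a_m,h_m)$. The grid has at least $2^{-m-1}N_m$ interior points, and at each of them the slopes of the adjacent chords of $V$ differ by $4N_m|E(a_m,h_m)|$ in absolute value. These differences add up to at least
$$
	2^{1-m}N_m^2|E(a_m,h_m)|>2^{1-m}\,16^m\,4^{-m-1}=2^{m-1}.
$$
For a convex function on $(0,1)$, the corresponding sum telescopes and is bounded over all grids in $[1/2,3/4]$. The sums are therefore bounded for a DC function as well, which is a contradiction.
\end{proof}

\end{document}
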